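# A Short Proof of LMI Conditions for Stability and Exact Observability of Semilinear Wave Equations on a Hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fridman and Terushkin found Linear Matrix Inequalities (LMIs) under which forward and backward observers recover the initial state of an n-D wave equation on the unit hypercube. The nonlinearity is globally Lipschitz, and the velocity is measured on the Neumann faces. We give a shorter proof of their theorem, with the same hypotheses and all of its conclusions. One Lyapunov inequality suffices. With the observer gain it yields convergence of the iterations, and with zero gain it yields continuous dependence on the measurements, with an explicit constant. The argument applies directly to finite-energy solutions and needs no input-to-state stability analysis, S-procedure or elliptic regularity.

## 1 Introduction

The direct Lyapunov method reduces many estimation problems for wave equations to LMIs. One such problem is to reconstruct the initial state by running observers back and forth over a finite interval. This procedure was studied in [1] and, for linear systems in Hilbert space, in [11]. LMI conditions for 1-D semilinear equations were obtained in [3]. Fridman and Terushkin [4, 5] treated the n-D hypercube with a globally Lipschitz nonlinearity. Their main result [5, Theorem 2] gives an observability time, a convergence rate and a uniform bound on the iterates.

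The proof in [5] is the only one known to us. It compares a forward and a backward Lyapunov function by the S-procedure. For continuous dependence on the measurements, it repeats the multiplier calculation with a boundary disturbance, derives two further LMIs for input-to-state stability, and sums the disturbances over all iterations.

In this paper we prove the same theorem, and the stability theorem [5, Theorem 1], from three observations.

1. After time reversal, a backward error solves a problem of the same form as a forward error. A single norm, even in the velocity, therefore contracts on every pass.
2. The difference of two solutions of the plant solves the error problem with gain zero. The same Lyapunov inequality, used once in each time direction, gives continuous dependence without any reference to the observers.
3. Each LMI is needed only on vectors $(a,b,\mu a)^T$, where $\mu$ is the Wirtinger constant. On these vectors the S-procedure multipliers cancel.

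The Lyapunov function below is that of [5], and it is built on the classical multiplier of [8, 9]. The use of decay in both time directions goes back to Russell (see [12]). Instead of quoting the multiplier identity, we prove the inequality that we need. Such Rellich-type inequalities for mixed boundary conditions are due to Grisvard [6]. Our proof uses the invariance of polynomial spaces under the multiplier, an idea that we take from the work of Banks, Ito and Wang [2] on Galerkin approximations. Apart from basic properties of Sobolev spaces, we quote only the 1-D Wirtinger inequality and standard well-posedness.

*Notation:* $\Omega=(0,1)^n$, $n\ge1$. The union of the faces $x_p=0$ is $\Gamma_D$, the union of the faces $x_p=1$ is $\Gamma_N$, and $\nu$ is the outer unit normal. We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\langle\cdot,\cdot\rangle_N$, $\|\cdot\|_N$ for those of $L^2(\Gamma_N)$. Further,
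$$W=\{v\in H^1(\Omega):v|_{\Gamma_D}=0\},\qquad \mathcal H=W\times L^2(\Omega),\qquad \|(v_0,v_1)\|_{\mathcal H}^2=\|\nabla v_0\|^2+\|v_1\|^2 .$$
Entries of a matrix that are determined by symmetry are marked $*$. The initial time is shifted to $t_0=0$.

## 2 Observers and exponential stability

### 2.1 The system and its observer

Consider the system
$$z_{tt}=\Delta z+f(z,x,t),\qquad z|_{\Gamma_D}=0,\qquad \partial_\nu z|_{\Gamma_N}=0,\qquad (z,z_t)(0)=\zeta\in\mathcal H, \tag{2.1}$$
with the measurements $y=z_t|_{\Gamma_N}$. Throughout, $f$ is of class $C^1$ and $|f_z|\le g_1$ everywhere. The observer with gain $k>0$ is
$$\hat z_{tt}=\Delta\hat z+f(\hat z,x,t),\qquad \hat z|_{\Gamma_D}=0,\qquad \partial_\nu\hat z|_{\Gamma_N}=k(y-\hat z_t). \tag{2.2}$$

All our estimates concern the linear problem
$$u_{tt}=\Delta u+h,\qquad u|_{\Gamma_D}=0,\qquad \partial_\nu u|_{\Gamma_N}=-\kappa u_t, \tag{2.3}$$
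where $\kappa\ge0$ and $h\in C([0,T];L^2(\Omega))$. A *solution* is a function $u\in C([0,T];W)\cap C^1([0,T];L^2(\Omega))$ such that
$$\langle u_{tt},\phi\rangle+\langle\nabla u,\nabla\phi\rangle+\kappa\langle u_t,\phi\rangle_N=\langle h,\phi\rangle\qquad\forall\phi\in W. \tag{2.4}$$
Time derivatives, including those of boundary traces, are taken in the sense of distributions. Problems (2.1) and (2.2) are understood in the same way.

The homogeneous problem (2.3) defines a contraction semigroup on $\mathcal H$ [13, Section 3.9]. If a term that is continuous in $t$ and globally Lipschitz in the state is added, each initial state has a unique mild solution in $C([0,T];\mathcal H)$ [10, Theorem 6.1.2]. Mild solutions satisfy (2.4), because they are limits of classical solutions of (2.3) with regularized data. This gives $z$. It also gives the error $e$, which solves (2.3) with $\kappa=k$ and $h=f(z,x,t)-f(z-e,x,t)$, and hence the observer $\hat z=z-e$.

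Denote by $\mathcal S_\kappa$ the set of solutions of (2.3) whose source satisfies
$$\|h(t)\|\le g_1\|u(t)\|,\qquad t\in[0,T]. \tag{2.5}$$
Then $e\in\mathcal S_k$, and the difference of two solutions of (2.1) belongs to $\mathcal S_0$.

### 2.2 Lyapunov function and auxiliary inequalities

Put
$$Mv=2x\cdot\nabla v+(n-1)v,\qquad \mu=\frac{2}{\pi\sqrt n},\qquad \ell=2\sqrt n+(n-1)\mu .$$

**Lemma 1.** *For $v\in W$,*
$$\|v\|\le\mu\|\nabla v\|,\qquad \|v\|_N\le\|\nabla v\|,\qquad \|Mv\|\le\ell\|\nabla v\|. \tag{2.6}$$
*For $v\in H^1(\Omega)$,*
$$\langle v,Mv\rangle=\|v\|_N^2-\|v\|^2. \tag{2.7}$$

*Proof.* Let $\varphi\in H^1(0,1)$ and $\varphi(0)=0$. Then $\int_0^1\varphi^2\le\frac4{\pi^2}\int_0^1\varphi'^2$ by Wirtinger's inequality [7], and $\varphi(1)^2\le\int_0^1\varphi'^2$ by the Cauchy–Schwarz inequality. Applying these in each variable and summing gives the first two bounds. The third follows from the first and $|x|\le\sqrt n$. For (2.7), integrate $vMv=\operatorname{div}(xv^2)-v^2$, noting that $x\cdot\nu$ equals $0$ on $\Gamma_D$ and $1$ on $\Gamma_N$. $\square$

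**Lemma 2.** *Let $v\in W$, $F\in L^2(\Omega)$ and $w\in L^2(\Gamma_N)$ satisfy*
$$\langle F,\phi\rangle=-\langle\nabla v,\nabla\phi\rangle+\langle w,\phi\rangle_N\qquad\forall\phi\in W.$$
*Then*
$$\langle F,Mv\rangle\le-\|\nabla v\|^2+n\|w\|_N^2+(n-1)\langle w,v\rangle_N .$$

*Proof.* Let $P_j\subset W$ consist of the polynomials of degree at most $j$ that are odd in each variable. Their union is dense in $W$: extend a function of $W$ to $(-1,1)^n$ by odd reflections, approximate it in $H^1$ by polynomials, and take odd parts. Every monomial is an eigenfunction of $M$, so $MP_j\subset P_j$.

Let $p$ be the orthogonal projection of $v$ onto $P_j$ for the inner product $\langle\nabla\cdot,\nabla\cdot\rangle$. Since $Mp\in P_j$ and $(Mp)_{x_i}=Mp_{x_i}+2p_{x_i}$, identity (2.7) gives
$$\langle\nabla v,\nabla Mp\rangle=\langle\nabla p,\nabla Mp\rangle=\|\nabla p\|^2+\|\nabla p\|_N^2 .$$
Take $\phi=Mp$ and use $2\langle w,x\cdot\nabla p\rangle_N\le n\|w\|_N^2+\|\nabla p\|_N^2$. The boundary gradients cancel, leaving
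$$\langle F,Mp\rangle\le-\|\nabla p\|^2+n\|w\|_N^2+(n-1)\langle w,p\rangle_N .$$
As $j\to\infty$ we have $p\to v$ in $W$, and each term converges by (2.6). $\square$

For $\chi>0$ and a solution $u$ of (2.3) with $\kappa\in\{0,k\}$, define
$$E=\tfrac12\big(\|\nabla u\|^2+\|u_t\|^2\big),\qquad U=E+\tfrac12\chi\kappa(n-1)\|u\|_N^2,\qquad V=U+\chi\langle u_t,Mu\rangle .$$
Set $\sigma=\chi\ell$ and $c=1+\chi k(n-1)$. By (2.6),
$$E\le U\le cE,\qquad |V-U|\le\sigma\|\nabla u\|\,\|u_t\|\le\sigma E\le\sigma U. \tag{2.8}$$

### 2.3 Exponential stability of the error equation

In this notation, the decay conditions of [5] for given $k,\delta>0$ are
$$\Psi_1=(1+k^2n)\chi-k\le0,\qquad
\Psi_2=\begin{bmatrix}\delta c-\chi+\lambda_1\mu^2&2\delta\sqrt n\chi&\sqrt n g_1\chi\\ *&\delta-\chi&\frac12g_1+\delta(n-1)\chi\\ *&*&g_1(n-1)\chi-\lambda_1\end{bmatrix}\le0. \tag{2.9}$$
The next lemma is the only estimate along trajectories that we need.

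**Lemma 3.** *Let $\chi,\lambda_1>0$ satisfy (2.9), and let $u\in\mathcal S_\kappa$ with $\kappa\in\{0,k\}$. If $\kappa=k$, put $B=0$. If $\kappa=0$, assume that $u_t|_{\Gamma_N}\in L^2(\Gamma_N\times(0,T))$ and put $B=\chi\|u_t\|_N^2$. Then*
$$V(t)\le e^{-2\delta t}V(0)+\int_0^tB(s)\,ds,\qquad t\in[0,T].$$

*Proof.* First let $u$ be a solution of (2.3), with any source $h$, that is smooth in $t$ with values in $W$. Taking $\phi=u_t$ in (2.4) gives
$$\dot E=-\kappa\|u_t\|_N^2+\langle h,u_t\rangle .$$
Identity (2.7) for $u_t$, and Lemma 2 with $F=u_{tt}-h$ and $w=-\kappa u_t$, give
$$\frac d{dt}\langle u_t,Mu\rangle\le-2E+(1+n\kappa^2)\|u_t\|_N^2-\kappa(n-1)\langle u_t,u\rangle_N+\langle h,Mu\rangle .$$
In $\dot V$ the terms with $\langle u_t,u\rangle_N$ cancel. The coefficient of $\|u_t\|_N^2$ is $\chi(1+n\kappa^2)-\kappa$, which equals $\Psi_1\le0$ for $\kappa=k$ and $\chi$ for $\kappa=0$. Hence
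$$\dot V\le B-2\chi E+\langle h,u_t+\chi Mu\rangle. \tag{2.10}$$

For a general solution, mollify $u$ and $h$ in time. On each compact subinterval of $(0,T)$ this produces smooth solutions of (2.3). The mollified $(u,u_t,h)$ converge uniformly in $W\times L^2\times L^2$, and the corresponding $B$ converge in $L^1$. Thus (2.10) holds for $u$ in the sense of distributions.

Now use (2.5), and write $a=\|\nabla u\|$, $b=\|u_t\|$. By (2.6),
$$\|h\|\le g_1\mu a,\qquad \|u_t+\chi Mu\|\le b+\sigma a,\qquad 2V\le ca^2+b^2+2\sigma ab.$$
Therefore
$$\dot V+2\delta V-B\le(\delta c-\chi+g_1\mu\sigma)a^2+(\delta-\chi)b^2+(g_1\mu+2\delta\sigma)ab .$$
Since $\sigma=\chi(2\sqrt n+(n-1)\mu)$, the right-hand side is exactly $\eta^T\Psi_2\eta$ for $\eta=(a,b,\mu a)^T$. So it is nonpositive. As $V$ is continuous on $[0,T]$ and $B\ge0$, multiplying by $e^{2\delta t}$ and integrating proves the claim. $\square$

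The bounds of [5] are expressed through
$$\Phi_0=\begin{bmatrix}\frac12-\lambda_0\mu^2&\sqrt n\chi&0\\ *&\frac12&\frac{n-1}2\chi\\ *&*&\lambda_0\end{bmatrix},\qquad \Phi_1=\Phi_0+\operatorname{diag}\{\lambda_0\mu^2,0,0\},$$
$$\alpha=2\lambda_{\min}(\Phi_0),\qquad \beta=(2+\mu^2)\lambda_{\max}(\Phi_1)+\chi k(n-1). \tag{2.11}$$

**Theorem 1** ([5, Theorem 1]). *Given $k,\delta>0$, let $\chi,\lambda_0,\lambda_1>0$ satisfy (2.9) and $\Phi_0>0$. Then every $u\in\mathcal S_k$, and in particular the error $e$, satisfies*
$$E(t)\le\frac\beta\alpha e^{-2\delta t}E(0).$$

*Proof.* The quadratic form of $\Phi_0$ equals $1-\sigma$ at $(1,-1,\mu)^T$. That of $\Phi_1$ equals $1+\sigma+\lambda_0\mu^2$ at $(1,1,\mu)^T$. Both vectors have squared length $2+\mu^2$, so
$$0<\alpha\le1-\sigma,\qquad \beta\ge c+\sigma. \tag{2.12}$$
Thus $\alpha E\le V\le\beta E$ by (2.8), and Lemma 3 concludes the proof. $\square$

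Theorem 1 also applies to the difference of two solutions of (2.2) with the same $y$. Under its hypotheses, $\hat z$ is therefore determined by $y$ and its own initial state.

## 3 Exact observability

**Definition 1** ([3, 5]). System (2.1) is *exactly observable in time $T$* if the following two conditions hold.

(a) For each $\zeta\in\mathcal H$, a sequence converging to $\zeta$ in $\mathcal H$ can be constructed from the measurements on $[0,T]$.

(b) There is $C>0$ such that any two states $\zeta,\bar\zeta$, recovered in this way from their measurements $y,\bar y$, satisfy
$$\|\zeta-\bar\zeta\|_{\mathcal H}^2\le C\int_0^T\|y-\bar y\|_N^2\,dt. \tag{3.1}$$

The integral is read as $+\infty$ if $y-\bar y$ is not square integrable.

### 3.1 Forward and backward observers

The iterations are those of [5, 11]. Let $m=1,2,\dots$

- The forward observer $z^{(m)}$ solves (2.2) on $[0,T]$. Its state at $t=0$ is that of $z^{b(m-1)}$, and is zero for $m=1$.
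- The backward observer $z^{b(m)}$ solves (2.2) with $-k$ in place of $k$. Its state at $t=T$ is that of $z^{(m)}$.

The substitution $t\mapsto T-t$ turns the backward problem into one of the form (2.2), so the existence and uniqueness statements of Section 2 cover it too.

Let $e^{(m)}=z-z^{(m)}$ and $e^{b(m)}=z-z^{b(m)}$. On $\Gamma_N$ we have $\partial_\nu e^{(m)}=-ke^{(m)}_t$ and $\partial_\nu e^{b(m)}=ke^{b(m)}_t$. Hence all the functions
$$u_{2m-1}(t)=e^{(m)}(t),\qquad u_{2m}(t)=e^{b(m)}(T-t) \tag{3.2}$$
belong to $\mathcal S_k$. The initial state of $u_1$ is $\zeta$. The initial state of $u_{j+1}$ is the final state of $u_j$ with the sign of the velocity changed.

### 3.2 LMIs for the observability time

**Theorem 2** ([5, Theorem 2]). *Given $k,\delta,T^*>0$, put $\rho=e^{-2\delta T^*}$. Let $\chi,\lambda_1,\lambda_2>0$ satisfy (2.9) and*
$$\Phi=\begin{bmatrix}-\frac{1-\rho}2+\lambda_2\mu^2&\sqrt n(1+\rho)\chi&0\\ *&-\frac{1-\rho}2&\frac{n-1}2(1+\rho)\chi\\ *&*&-\lambda_2\end{bmatrix}<0. \tag{3.3}$$
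*Then $\Phi_0>0$ for some $\lambda_0>0$. With $\alpha,\beta$ defined by (2.11) for any such $\lambda_0$, the following hold.*

*(i) System (2.1) is exactly observable in time $T^*$. In (3.1) one may take*
$$C=\frac{2\chi}{1-\rho-(1+\rho)\sigma}.$$

*(ii) Let $T=T^*+\Delta T$ with $\Delta T>0$, and let $q=e^{-4\delta\Delta T}$. For all $m\ge1$ and $t\in[0,T]$,*
$$\|(e^{b(m)},e^{b(m)}_t)(0)\|_{\mathcal H}^2\le\frac\beta\alpha\,q^m\|\zeta\|_{\mathcal H}^2,$$
$$\max\Big\{\|(e^{(m)},e^{(m)}_t)(t)\|_{\mathcal H}^2,\ \|(e^{b(m)},e^{b(m)}_t)(t)\|_{\mathcal H}^2\Big\}\le\frac\beta\alpha\,e^{2\delta T^*}\|\zeta\|_{\mathcal H}^2 .$$

*Proof.* For $\lambda_0=\lambda_2/(1+\rho)$ and $D=\operatorname{diag}\{1,-1,1\}$ we have
$$(1+\rho)\Phi_0=-D\Phi D+\operatorname{diag}\{\rho,\rho,0\}>0.$$
Whenever $\Phi_0>0$, (2.12) gives $c\le\beta/\alpha$.

Evaluating (3.3) at $(1,1,\mu)^T$ gives $(1+\rho)\sigma<1-\rho$, that is,
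$$\sigma<1,\qquad K:=\frac{1+\sigma}{1-\sigma}<e^{2\delta T^*}. \tag{3.4}$$
Fix $T\ge T^*$ and put $r=Ke^{-2\delta T}$, so that $r<e^{-2\delta(T-T^*)}\le1$. By (2.8) we have $(1-\sigma)U\le V\le(1+\sigma)U$, and Lemma 3 yields
$$U(t)\le Ke^{-2\delta t}U(0)+\frac1{1-\sigma}\int_0^tB(s)\,ds. \tag{3.5}$$

*Gain $k$: convergence.* Let $E_j,U_j$ correspond to the functions $u_j$ of (3.2). Since $U$ is even in the velocity, (3.5) with $B=0$ gives
$$U_{j+1}(0)=U_j(T)\le rU_j(0).$$
Also $2U_1(0)\le c\|\zeta\|_{\mathcal H}^2$. Hence
$$2E_{2m}(T)\le c\,r^{2m}\|\zeta\|_{\mathcal H}^2,\qquad 2E_j(t)\le2KU_j(0)\le cK\|\zeta\|_{\mathcal H}^2 .$$
These bounds imply (ii), because $c\le\beta/\alpha$, $r^2<q$ and $K<e^{2\delta T^*}$. For $T=T^*$ we still have $r<1$, so $(z^{b(m)},z^{b(m)}_t)(0)\to\zeta$ in $\mathcal H$. This is condition (a) of Definition 1.

*Gain $0$: continuous dependence.* Let $T=T^*$, and let $z,\bar z$ solve (2.1) with initial states $\zeta,\bar\zeta$. We may assume that $Y=\int_0^T\|y-\bar y\|_N^2dt$ is finite. Both $u=z-\bar z$ and $u(T-\cdot)$ belong to $\mathcal S_0$, where $U=E$. Applying (3.5) to each gives
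$$E(T)\le rE(0)+\frac{\chi Y}{1-\sigma},\qquad E(0)\le rE(T)+\frac{\chi Y}{1-\sigma}.$$
Substituting the first inequality into the second, we obtain
$$\|\zeta-\bar\zeta\|_{\mathcal H}^2=2E(0)\le\frac{2\chi Y}{(1-\sigma)(1-r)}=CY.$$
This is condition (b), and (i) follows. $\square$

**Remark 1.** The proof gives (ii) with $\beta/\alpha$ replaced by the smaller constant $c=1+\chi k(n-1)$. It also uses (2.9) in the stated non-strict form, whereas the input-to-state stability step of [5] is argued from $\Psi_1<0$ and $\Psi_2<0$.

**Remark 2.** LMI (3.3) holds for some $\lambda_2>0$ if and only if
$$\chi\ell<\tanh(\delta T^*). \tag{3.6}$$
Indeed, $\tau:=\tanh(\delta T^*)=(1-\rho)/(1+\rho)$, so necessity is (3.4). Conversely, take $\lambda_2=(1+\rho)\big(\frac{(n-1)\chi}{2\mu}+\varepsilon\big)$. From $2\xi_1\xi_2\le\xi_1^2+\xi_2^2$ and $2\xi_2\xi_3\le\mu\xi_2^2+\xi_3^2/\mu$ we get
$$\frac{\xi^T\Phi\xi}{1+\rho}\le\frac{\sigma-\tau}2(\xi_1^2+\xi_2^2)+\varepsilon(\mu^2\xi_1^2-\xi_3^2).$$
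Under (3.6), the right-hand side is negative definite for small $\varepsilon>0$.

**Example 1.** Let $g_1=0$ and $k>0$. Then the conditions of Theorem 2 can be met for some $\delta>0$ exactly when $T^*>\ell$.

To see necessity, note that (2.9) forces $\delta\le\chi$, so (3.6) gives $\ell<T^*$. For sufficiency, choose $\theta\in(\ell/T^*,1)$ and put $\delta=\theta\chi$, $\lambda_1=(1-\theta)\chi/(2\mu^2)$. As $\chi\to0$, the matrix $\Psi_2/\chi$ tends to a negative definite diagonal matrix, $\Psi_1\to-k$, and $\tanh(\delta T^*)/\chi\to\theta T^*>\ell$. So (2.9) and (3.6) hold for small $\chi$.

For $n=1$ the threshold is $\ell=2$. For $n=2$ it is $\ell=2\sqrt2+\sqrt2/\pi\approx3.279$, which explains the value $3.28$ found numerically in [5, Table 1].

## 4 Conclusions

For wave equations on the unit hypercube with globally Lipschitz nonlinearities, the stability and exact observability theorems of [5] follow from one Lyapunov inequality and time reversal. The inequality is applied with gain $k$ to the observer errors and with gain $0$ to differences of solutions. The argument also gives an explicit observability constant and a scalar form of the LMI for the observability time.
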